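\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Gmax}{G_{\max}}

\title{\textbf{Additive Treatment-Effect Subgroups with Unknown Outcome Laws and Gating: Generic Identification and the Sharp Sample Size for Typical Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent subgroup analysis aims to find groups of patients with different treatment effects and to predict membership before treatment. Joint methods for these tasks usually assume Gaussian outcomes and a logistic membership model, so the subgroups they report may be products of those assumptions. We remove both. We assume that treatment is randomized and shifts the outcome distribution of each subgroup, that the covariates affect outcomes only through membership, and that the membership probabilities are linearly independent functions. For any $G$ outcome distributions, the effects and their membership probabilities are then identified unless a difference of two effects falls in a set of at most $(G+1)^{4G-4}$ values.
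We next determine the sample size needed for effects of size $\Delta$. Under bounded moments and a fixed margin of linear independence, a penalized moment estimator recovers $G$ and the effects from order $\Delta^{-(2G+2)}$ patients when $G\ge3$, and $\Delta^{-4}$ when $G=2$. The guarantee is uniform over outcome distributions and, for each choice of them, covers all but an arbitrarily small fraction of effect vectors. These exponents are optimal for such a guarantee. Any procedure that estimates the effects before using the covariates needs order $\Delta^{-(4G-2)}$ patients, even with known Gaussian errors.
For almost every fixed effect vector, the estimator is asymptotically normal, and smooth effect trajectories and membership probabilities are estimated at the rates available with observed labels.
\end{abstract}

\section{Introduction}

A trial can guide individual treatment only if it shows which patients respond differently and how to recognize them in advance. \citet{zhang2026} address both questions with a longitudinal mixture-of-experts model. Each subgroup has its own treatment-effect trajectory and Gaussian error process, and a multinomial-logit gate links membership to pretreatment covariates. In their simulations, the joint fit is much more accurate than a two-step fit that discovers subgroups first and models membership afterwards. \citet{lubke2007} report related gains from covariates, and \citet{bakk2018} develop two-step estimation for general latent class models.

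Two questions follow. The first is whether the subgroups are determined by the data or by the working model. Gaussian growth mixtures can report several classes in a homogeneous but non-Gaussian population \citep{bauer2003}, and \citet{zhang2026} note that their classes may reflect prognosis or covariance as well as treatment response. The second is how many patients discovery requires, and whether the advantage of joint analysis is more than a constant factor.

Existing identification results follow two main routes. Parametric approaches specify the component distributions, as in the logistic-normal mixture of \citet{shen2015}. Nonparametric approaches restrict the dependence structure instead. Three conditionally independent measurements suffice under rank conditions \citep{hall2003,allman2009}, but repeated outcomes on one patient are generally dependent within a subgroup. A covariate that changes only the mixing weights gives partial identification \citep{henry2014}, and tail restrictions give point identification for two components \citep{jochmans2017}.

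The closest work uses shifts or additional measurements. \citet{hunter2012} identify mixtures of linear regressions with unknown errors from a continuous regressor. \citet{kitamura2018} exploit the restriction that a regressor shifts each component, under conditions on the regression functions and on the Laplace or Fourier transforms of the errors. We use the same restriction. \citet{mazaheri2025} identify mixtures of treatment effects from two conditionally independent proxies, and \citet{lan2026} unmix randomized effects using class probabilities supplied by a separately fitted model. For mixtures with a known kernel and no covariates, the minimax rate is $n^{-1/(4G-2)}$ \citep{heinrich2018,wu2020}.

These results leave open a basic trial setting: one binary shifting variable, one set of membership covariates, and any number of subgroups with unrestricted outcome distributions. We study this setting, assuming that the covariates act only through membership and that the gate has full rank. The subgroups are found by searching for signed reweightings of the covariates under which the treated distribution is a translate of the control distribution. This resembles the shift-invariance principle of ESPRIT \citep{roy1989}. The difficulty is to exclude spurious reweightings without knowing the outcome distributions.

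We make three contributions. First, we prove identification outside a finite set of effect differences, with a bound on its size that depends only on $G$. Classes that differ only in prognosis are merged automatically. Second, under moment and rank bounds, we find the sharp sample size when the outcome distributions are least favorable and the effects are typical, in the spirit of smoothed analysis \citep{bhaskara2014}. For $G\ge3$ its exponent is $2G+2$, whereas two-step procedures need an exponent of at least $4G-2$ even if they know that the errors are standard normal. Third, for almost every effect vector, we obtain selection consistency, asymptotic normality and, under smoothness conditions, known-label rates for trajectories and membership probabilities.

Section~\ref{sec:model} gives the model and estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. Proofs are in the appendices.

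\section{Model and estimation}\label{sec:model}

We observe $n$ independent and identically distributed patients. A patient has pretreatment covariates $Z$, treatment $D\in\{0,1\}$ and a latent label $S\in\{1,\ldots,G\}$, where $G$ is unknown. The outcome at time $t\in[0,1]$ is
\begin{equation}\label{eq:model}
Y(t)=e(t)+D\beta_S(t),\qquad \pi_g(z)=\Prb(S=g\mid Z=z).
\end{equation}
Here $\beta_g$ is the effect trajectory of subgroup $g$. The control process $e$ has an arbitrary law in each subgroup, and the gate $\pi=(\pi_1,\ldots,\pi_G)\T$ has no parametric form. The model of \citet{zhang2026}, taken at a fixed profile of its outcome covariates and with the gating covariates excluded from the outcome equation, is a special case.

Discovery uses a single visit $t_*$ common to all patients, such as the primary endpoint. Write $Y=Y(t_*)$ and $\tau_g=\beta_g(t_*)$, and let $F_g$ be the law of $e(t_*)$ given $S=g$. We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_{\min}$ for the smallest singular value, and $A^+$ for the pseudoinverse.

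\subsection{Penalized estimation}

Fix an upper bound $\Gmax\ge G$ and set $K=\Gmax+1$. Choose a finite feature vector $b(Z)$ with $\|b\|\le1$, for example the indicators of a partition of the covariate space. With $p_d=\Prb(D=d)$, define
\[
\Phi=\left(\frac{\I(D=d)Y^k}{p_d\,k!}\right)_{d=0,1;\ k=0,\ldots,K},\qquad
M=\E\{b(Z)\Phi\T\},\qquad
\widehat M=\frac1n\sum_{i=1}^n b(Z_i)\Phi_i\T .
\]
We identify a power series in $\xi$, truncated after degree $K$, with its coefficient vector. Let $f_g(\xi)=\sum_{k\le K}(\xi^k/k!)\int y^k\,dF_g(y)$. Under Condition (A1) below,
\[
M=BH,
\]
where column $g$ of $B$ is $\E\{b(Z)\pi_g(Z)\}$ and row $g$ of $H$ is $(f_g,\,f_ge^{\tau_g\xi})$. Thus $M=M(\vartheta)$ is a polynomial function of $\vartheta=(B,f_1,\ldots,f_G,\tau)$.

For the constants $\gamma$ and $L$ of Condition (A3), let $\Theta_{G'}$ be the compact set of $G'$-component parameters such that $B'$ has full column rank and
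\[
\|B'\|\le2,\qquad \sigma_{\min}(B')\ge\gamma/2,\qquad f'_g(0)=1,\qquad \|f'_g\|\le2e^L,\qquad |\tau'_g|\le2 .
\]
The estimator is a global minimizer
\begin{equation}\label{eq:estimator}
(\widehat G,\widehat\vartheta)\in\operatorname*{arg\,min}_{G'\le\Gmax,\ \vartheta'\in\Theta_{G'}}
\left\{\|\widehat M-M(\vartheta')\|+\lambda_nG'\right\}.
\end{equation}
The penalty $\lambda_n$ should exceed the moment error $\varepsilon_n=\|\widehat M-M\|$. For fixed effects, $\lambda_n=(\log n/n)^{1/2}$ is a valid choice.

\subsection{Trajectory estimation and membership prediction}

Let $T$ be a further, irregular visit time, independent of the other variables. Two observable regression functions satisfy
\begin{align*}
\mu_1(t)&=\E\left[b(Z)\left\{\frac{D}{p_1}-\frac{1-D}{p_0}\right\}Y(T)\,\middle|\,T=t\right]=B\beta(t),\\
\mu_2(z)&=\E(\Phi\mid Z=z)=H\T\pi(z),
\end{align*}
where $\beta=(\beta_1,\ldots,\beta_G)\T$. We estimate them by spline least squares and set
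\begin{equation}\label{eq:unmix}
\widehat\beta(t)=\widehat B^+\widehat\mu_1(t),\qquad
\widehat\pi(z)=(\widehat H\T)^+\widehat\mu_2(z).
\end{equation}
This is linear unmixing in the manner of \citet{bolck2004}. The predictor $\widehat\pi$ needs only the pretreatment covariates of a new patient.

\section{Identification and asymptotic properties}\label{sec:theory}

We use the following conditions.
\begin{itemize}
\item[(A1)] $D$ is independent of $(Z,S,e)$, with known $p_1\in(0,1)$, and $e$ is independent of $Z$ given $S$.
\item[(A2)] The random variables $\pi_1(Z),\ldots,\pi_G(Z)$ are linearly independent.
\item[(A3)] $G\le\Gmax$ and $B$ has full column rank, with $\sigma_{\min}(B)\ge\gamma>0$. For every $g$, $\int|y|^{2K}dF_g\le L^{2K}$ and $|\tau_g|\le1$.
\item[(A4)] $T$ is independent of $(Z,S,D,e)$. The variables $T$ and $Z$ have densities bounded away from zero and infinity on $[0,1]$ and $[0,1]^{d_Z}$. The functions $\beta_g$ and $\pi_g$ are H\"older of orders $r>0$ and $s>0$, respectively, and $\sup_t\E e(t)^2<\infty$.
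\end{itemize}
Condition (A1) combines randomization with the exclusion restriction of \citet{henry2014}. Condition (A2) holds for a multinomial-logit gate with distinct slopes when $Z$ has a density, and it can hold when $Z$ takes only $G$ values. Condition (A3) quantifies (A2) and bounds the moments. It does not require the $F_g$ to be smooth, symmetric or distinct. Condition (A4) is used only for the estimators in \eqref{eq:unmix}.

The first theorem needs no moments. In it, $Y$ may be the vector of outcomes at any $m\ge1$ fixed visits, so that $\tau_g\in\R^m$, and several classes may share one effect.

\begin{theorem}\label{thm:id}
For any probability laws $F_1,\ldots,F_G$ on $\R^m$, there is a set $E\subset\R^m\setminus\{0\}$ of at most $(G+1)^{4G-4}$ points with the following property. Suppose (A1) and (A2) hold and $\tau_g-\tau_h\notin E$ for all $g,h$. If another model \eqref{eq:model} satisfying (A1) and (A2), with any finite number of classes, gives the same law of $(Z,D,Y)$, then
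\[
\sum_k\pi'_k(Z)\delta_{\tau'_k}=\sum_g\pi_g(Z)\delta_{\tau_g}\qquad\text{almost surely}.
\]
\end{theorem}

The data therefore determine the number of distinct effects, their values, and each patient's probability of having each of them. The competing model is not required to avoid any exceptional set.

Exceptions do occur. Let $F_1=N(0,1)$, $F_2=N(a,1)$ and $\tau=(a,-a)$ with $a\neq0$, and let $\pi_1(Z)>1/2$ be nonconstant. The same data law arises from a class with law $F_1$, effect $a$ and probability $2\pi_1-1$, together with a class with law $(F_1+F_2)/2$, effect $0$ and probability $2-2\pi_1$. Since $a$ can be arbitrarily small, no uniform guarantee can cover all effect vectors at any scale. The next theorem covers all but a prescribed fraction. Define
\[
q=\begin{cases}G,&G\le2,\\ G+1,&G\ge3.\end{cases}
\]

\begin{theorem}\label{thm:upper}
For each $\delta\in(0,1)$ there are constants $c,C>0$, depending only on $(\delta,\Gmax,\gamma,L,p_1)$, with the following property. For all $F_1,\ldots,F_G$ obeying the moment bound in (A3) and all $\Delta\in(0,1]$, there is a set $\mathcal T\subset[-\Delta,\Delta]^G$ of relative volume at least $1-\delta$, not depending on the gate, such that if (A1) and (A3) hold, $\tau\in\mathcal T$ and $\varepsilon_n<\lambda_n\le c\Delta^q$, then $\widehat G=G$ and, after relabeling,
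\[
\Delta^{-1}\|\widehat\tau-\tau\|+\|\widehat B-B\|+\|\widehat H-H\|\le C\varepsilon_n\Delta^{-q}.
\]
Moreover, $\E\varepsilon_n^2\le C/n$ under (A1) and (A3).
\end{theorem}

Thus order $\Delta^{-2q}$ patients suffice. To state the converse, draw $\tau$ uniformly from $[-\Delta,\Delta]^G$ after the outcome laws and gate have been fixed, and define
\[
\mathcal R_n(\Delta,\alpha)=\inf_{\widehat A}\ \sup\ \Prb\left\{d_{\mathrm H}\big(\widehat A,\{\tau_1,\ldots,\tau_G\}\big)>\alpha\Delta\right\}.
\]
Here $d_{\mathrm H}$ is the Hausdorff distance and $\widehat A$ is any estimator of the set of effects. The supremum is over $F_1,\ldots,F_G$ and laws of $(Z,S)$ satisfying (A1) and (A3). The probability is over both $\tau$ and the data.

\begin{theorem}\label{thm:sharp}
Let $G\ge2$, let $Z$ take values in $\{1,\ldots,G\}$, and let $b(Z)$ be its indicator vector. For all sufficiently small fixed $\gamma$, sufficiently large fixed $L$, and any sequence $\Delta_n\in(0,1]$, the following hold.
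\begin{itemize}
\item[(a)] $\mathcal R_n(\Delta_n,\alpha)\to0$ for every $\alpha>0$ if and only if $n\Delta_n^{2q}\to\infty$.
\item[(b)] If $\widehat A$ may use only $(D_i,Y_i)_{i\le n}$, the same convergence requires $n\Delta_n^{4G-2}\to\infty$, even when every $F_g$ is known to be $N(0,1)$.
\end{itemize}
\end{theorem}

Part (b) applies to every two-step procedure that estimates the effects without $Z$ and then holds them fixed. For $G=2,3,4,5$, the joint exponents are $4,8,10,12$, and the two-step exponents are at least $6,10,14,18$. Further visits cannot improve either worst case, because $e(t)$ and $\beta_g(t)$ may be constant in $t$.

\begin{theorem}\label{thm:fixed}
Fix $F_1,\ldots,F_G$ and the law of $(Z,S)$. Suppose (A1) and (A3) hold, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. For Lebesgue-almost every $\tau\in[-1,1]^G$, we have $\Prb(\widehat G=G)\to1$ and, after relabeling,
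\[
\sqrt n(\widehat\vartheta-\vartheta)\xrightarrow{d}N\{0,\ J^+\Omega(J^+)\T\},
\]
where $J$ is the Jacobian of $\operatorname{vec}M(\vartheta)$ in the free coordinates of $\vartheta$ and $\Omega=\operatorname{Cov}[\operatorname{vec}\{b(Z)\Phi\T\}]$. If (A4) also holds, and the splines have sufficient degree and dimensions of order $n^{1/(2r+1)}$ and $n^{d_Z/(2s+d_Z)}$, then
\[
\|\widehat\beta-\beta\|_{L^2}=O_p\{n^{-r/(2r+1)}\},\qquad
\|\widehat\pi-\pi\|_{L^2}=O_p\{n^{-s/(2s+d_Z)}\}.
\]
\end{theorem}

These are the optimal orders for the corresponding regressions with observed labels \citep{stone1982}. The first is also the rate that \citet{zhang2026} state under Gaussian errors and a logit gate.

\section{Discussion}\label{sec:discussion}

Under within-subgroup shifts and an exclusion restriction, a randomized trial with a full-rank gate generically determines its treatment-effect subgroups. Neither Gaussianity, a covariance model nor a logistic gate is needed. For small typical effects, using the covariates during discovery gives a better sample-size exponent than knowing the error distribution and ignoring them.

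The results have limits. Direct effects of $Z$ on the outcome are excluded, so a specification that uses the same covariates in the gate and the outcome equation, such as the SANAD analysis of \citet{zhang2026}, is not covered. Theorem~\ref{thm:id} allows several prognostic classes to share one effect, but the estimation theorems concern distinct effects at the visit $t_*$. The threshold is a worst case over outcome laws, and we do not claim that the error bound of Theorem~\ref{thm:upper} has the best dependence on $\Delta$ above that threshold. Its constants come from a compactness argument and are not explicit. Finally, \eqref{eq:estimator} is a nonconvex problem of fixed dimension whose numerical performance we have not studied.

\appendix

\section{Proof of Theorem~\ref{thm:id}}

Let $\mathcal D$ be the ring of finitely supported real signed measures on $\R^m$ under convolution. The Fourier transform of a nonzero $\rho\in\mathcal D$ is real-analytic and hence nonzero on a dense set. Therefore
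\begin{equation}\label{eq:cancel}
\rho*\nu=0\quad\Longrightarrow\quad\nu=0
\end{equation}
for every finite signed measure $\nu$. In particular, $\mathcal D$ is an integral domain. We identify $u\in\R$ with $u\delta_0$.

\emph{Step 1: the exceptional set.} Call $v\in\mathcal D^G$ a \emph{resonance} if $v_g=u_g(\delta_{s_g}-\delta_0)$ for some $u_g\in\R$ and $s_g\in\R^m$, and $\sum_gv_g*F_g=0$. Choose a maximal $\mathcal D$-linearly independent family of resonances $v^1,\ldots,v^k$, possibly empty. Define the $\mathcal D$-linear map
\[
\iota(v)=v\wedge v^1\wedge\cdots\wedge v^k,
\]
whose coordinates are the minors of order $k+1$ of the matrix with these rows. By maximality, $\iota$ vanishes on every resonance. Conversely, if $\iota(v)=0$, a nonzero multiple of $v$ is a $\mathcal D$-combination of the $v^i$, so $\sum_gv_g*F_g=0$ by \eqref{eq:cancel}. Since $F_1\ne0$, it follows that $k\le G-1$.

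The entries of $v^i$ are supported in one set $X_i$ of at most $G+1$ points. Put $X=X_1+\cdots+X_k$, with $X=\{0\}$ if $k=0$. For $u\in\R^G$, every coordinate of $\iota(u)$ is supported in $X$. Set
\[
E_0=X-X,\qquad E=(E_0+E_0)\setminus\{0\}.
\]
Then $|E|\le|X|^4\le(G+1)^{4G-4}$. The set $E_0$ is symmetric and contains $0$.

\emph{Step 2: there are no spurious shifts.} Let $t_1,\ldots,t_l$ be the distinct values of the $\tau_g$, and let $\nu_j$ lie in the real span of $\{F_g:\tau_g=t_j\}$. We claim that, for every $x\in\R^m$,
\begin{equation}\label{eq:claim}
\sum_j\nu_j*(\delta_{t_j}-\delta_x)=0\quad\Longrightarrow\quad\nu_j=0\ \text{ whenever }t_j\ne x.
\end{equation}
Write $\nu_j=\sum_gu^j_gF_g$, with $u^j$ supported on $\{g:\tau_g=t_j\}$, and put $u=\sum_ju^j$. The hypothesis says that $\sum_j\delta_{t_j-x}u^j-u$ is a resonance. Hence
\[
\sum_j\delta_{t_j-x}*\iota(u^j)=\iota(u).
\]
For $j\ne j'$ we have $t_j-t_{j'}\notin E_0+E_0$. So the sets $X+t_j-x$ are pairwise disjoint, and at most one $j$ has $t_j-x\in E_0$. For every other $j$, the set $X+t_j-x$ is also disjoint from $X$. This forces $\iota(u^j)=0$ and hence $\nu_j=0$. At most one term now remains in the hypothesis of \eqref{eq:claim}, and \eqref{eq:cancel} proves the claim.

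\emph{Step 3: comparison of two models.} By (A1), for almost every $z$ and for $d=0,1$,
\begin{equation}\label{eq:same}
\sum_k\pi'_k(z)F'_k*\delta_{d\tau'_k}=\sum_g\pi_g(z)F_g*\delta_{d\tau_g}.
\end{equation}
Fix a class $k$ of the second model. By (A2) for that model, some bounded function $a$ satisfies $\E\{a(Z)\pi'_h(Z)\}=\I(h=k)$ for all $h$. Integrating \eqref{eq:same} against $a$ gives
\[
F'_k=\sum_j\nu_j,\qquad F'_k*\delta_{\tau'_k}=\sum_j\nu_j*\delta_{t_j},
\]
with $\nu_j$ as in Step 2. By \eqref{eq:claim} with $x=\tau'_k$, there is a $j$ such that $\tau'_k=t_j$ and $F'_k=\nu_j$.

Consequently the measures
\[
\nu_j(z)=\sum_{g:\tau_g=t_j}\pi_g(z)F_g-\sum_{k:\tau'_k=t_j}\pi'_k(z)F'_k
\]
have the form required in Step 2. By \eqref{eq:same}, they satisfy the hypothesis of \eqref{eq:claim} for every $x$. Choosing $x\notin\{t_1,\ldots,t_l\}$ shows that they all vanish. Taking total masses proves the theorem. \qed

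\section{A uniform bound on spurious shifts}

Theorem~\ref{thm:upper} requires a quantitative form of \eqref{eq:claim} that is uniform over the outcome laws. The idea is that approximate relations at many effect vectors would force a determinant, from which the unknown laws have been eliminated, to vanish to high order. The following lemma excludes this. Its proof adapts the differentiation argument behind the classical trisecant lemma \citep[see][Section IV.3]{hartshorne1977}. Let
\[
\phi(y)=\frac{e^y-1}{y}=\sum_{j\ge0}\frac{y^j}{(j+1)!}.
\]

\begin{lemma}\label{lem:det}
Let $\Sigma\subset\R^k$ be a nonempty smooth real-analytic hypersurface (a point if $k=1$) to which $\mathbf 1=(1,\ldots,1)$ is nowhere tangent. Let $a_1,\ldots,a_k$ be analytic and nowhere zero on $\Sigma$. Then there are $s^1,\ldots,s^k\in\Sigma$ such that the power series
\[
\det\big[a_g(s^i)\phi(s^i_g\zeta)\big]_{i,g\le k}
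\]
is not divisible by $\zeta^{k+1}$.
\end{lemma}

\begin{proof}
The case $k=1$ is immediate. Let $k\ge2$ and suppose all these determinants are divisible by $\zeta^{k+1}$. Put $\mathcal O=\R[[\zeta]]$. Let $\mathcal N\subset\mathcal O^k$ be the submodule generated by $\zeta^{k+1}\mathcal O^k$ and the rows $(a_g(s)\phi(s_g\zeta))_g$, $s\in\Sigma$. The quotient $Q=\mathcal O^k/\mathcal N$ is a finite-dimensional real vector space. By the Smith normal form, $\dim Q$ is the order of vanishing of the determinant of a basis of $\mathcal N$. That determinant is an $\mathcal O$-combination of determinants of $k$ generators, so $\dim Q\ge k+1$. We show that $\dim Q\le k$.

Let $e_g\in Q$ be the image of the $g$th coordinate vector, and put $Q_g=\mathcal Oe_g$ and $\ell_g(y)=\phi(y\zeta)e_g$. Every Taylor coefficient of $\phi$ is nonzero, so every arc of the polynomial curve $\ell_g$ spans $Q_g$. By construction,
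\begin{equation}\label{eq:relation}
\sum_ga_g(s)\ell_g(s_g)=0,\qquad s\in\Sigma .
\end{equation}
Let $V(s)$ be the span of the $\ell_g(s_g)$, and let $V_1(s)$ be the span of $V(s)$ and the $\ell'_g(s_g)$. By \eqref{eq:relation}, $\dim V\le k-1$. Differentiating \eqref{eq:relation} shows that the surjection
\begin{equation}\label{eq:surj}
\R^k\to V_1/V,\qquad y\mapsto\sum_ga_gy_g\ell'_g,
\end{equation}
vanishes on the tangent hyperplane of $\Sigma$. Hence $\dim V_1/V\le1$ and $\dim V_1\le k$.

Shrink $\Sigma$ so that it is connected and so that $\dim V$, $\dim V_1$ and the set $I$ of nonzero coordinates of its normal vector are constant. We use the elementary fact that a family of subspaces of constant dimension over a connected manifold is constant if the derivatives of a spanning set of sections lie in the family.

\emph{Case $|I|\ge3$.} For any $g\ne h$ there is a tangent vector field with $y_g=1$ and $y_h=0$, since a third coordinate in $I$ can be adjusted. We claim that $V_1$ is constant. This is immediate if $V_1=V$. Otherwise the kernel of \eqref{eq:surj} is exactly the tangent hyperplane, so $\ell'_h\notin V$ for $h\in I$. Given $g$, choose $h\in I\setminus\{g\}$. For some analytic function $w$, the vector $\ell'_g-w\ell'_h$ is a section of $V$, and derivatives of sections of $V$ lie in $V_1$. Differentiating along the field above gives $\ell''_g\in V_1$, which proves the claim. Each $s_g$ is nonconstant on $\Sigma$, so $V_1$ contains every $Q_g$. Thus $Q=V_1$ and $\dim Q\le k$.

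\emph{Case $|I|\le2$.} For $g\notin I$, the $g$th coordinate direction is everywhere tangent to $\Sigma$, so $\ell'_g\in V$. Then $V$ is constant along short segments in that direction and contains $Q_g$. The submodule $Q'=\sum_{g\notin I}Q_g$ therefore lies in $V$, and it suffices to prove $\dim Q/Q'\le1$.

If $I=\{g\}$, then \eqref{eq:relation} gives $e_g\in Q'$, because $\phi(s_g\zeta)$ is a unit. If $I=\{g,h\}$, then in $Q/Q'$,
\[
e_h=-\frac{a_g\phi(s_g\zeta)}{a_h\phi(s_h\zeta)}\,e_g
=-\frac{a_g}{a_h}\left\{1+\frac{s_g-s_h}{2}\zeta+\cdots\right\}e_g .
\]
So $Q/Q'\cong\mathcal O/(\zeta^j)$ for some $j$, with generator $e_g$, and the displayed factor is independent of $s$ modulo $\zeta^j$. If $j\ge2$, then $s_g-s_h$ is constant on $\Sigma$, which makes $\mathbf 1$ tangent. Hence $j\le1$.
\end{proof}

The next proof uses four standard facts of semialgebraic geometry \citep{bochnak1998,dries1998}:
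\begin{itemize}
\item[(i)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
\item[(ii)] A semialgebraic family of nonempty sets admits a semialgebraic choice function.
\item[(iii)] A semialgebraic function of $\epsilon>0$ either vanishes for all small $\epsilon$ or is asymptotic to $a\epsilon^{\alpha}$ as $\epsilon\downarrow0$, with $a\ne0$ and $\alpha$ rational.
\item[(iv)] A semialgebraic function on an open set is analytic on a dense open subset.
\end{itemize}

\begin{proposition}\label{prop:key}
Given $G$, $K\ge q$, $L$, $R\ge2$ and $\delta\in(0,1)$, there is $\kappa>0$ with the following property. Let $f_g(0)=1$ and $\|f_g\|\le e^L$ for all $g$, and let $\Delta\in(0,1]$. For all $\tau$ in a subset of $[-\Delta,\Delta]^G$ of relative volume at least $1-\delta$, we have $|\tau_g-\tau_h|\ge\kappa\Delta$ for $g\ne h$, and
\begin{equation}\label{eq:key}
\Big\|\sum_gv_gf_g(\xi)(e^{\tau_g\xi}-e^{x\xi})\Big\|\ge\kappa\Delta^{q-1}\max_g|v_g(\tau_g-x)|
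\end{equation}
for all $v\in\R^G$ and $|x|\le R\Delta$.
\end{proposition}

\begin{proof}
For small $\kappa$, the separation fails on relative volume at most $\delta/2$. With $u_g=v_g(\tau_g-x)$, the series in \eqref{eq:key} equals
\[
\xi e^{x\xi}\sum_gu_gf_g(\xi)\phi\{(\tau_g-x)\xi\}.
\]
Multiplication by $e^{-x\xi}$ is bounded. It therefore suffices to bound the norm of the first $q$ coefficients of the last sum below by a multiple of $\Delta^{q-1}\|u\|_\infty$, outside relative volume $\delta/2$.

For $G=1$ this is trivial. For $G=2$, these coefficients are the image of $u$ under a bounded matrix with determinant $m_2-m_1+(\tau_2-\tau_1)/2$, where $m_g$ is the linear coefficient of $f_g$. The determinant does not involve $x$, and its modulus is at least a multiple of $\delta\Delta$ outside relative volume $\delta/2$.

Let $G\ge3$, and truncate all series after degree $G=q-1$. Define $\mathcal B(\epsilon,f,\Delta)$ as the set of $\theta\in[-1,1]^G$ for which some $y\in[-R,R]$ and $u$ with $\|u\|_\infty=1$ satisfy
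\begin{equation}\label{eq:bad}
\Big\|\sum_gu_gf_g(\xi)\phi\{(\theta_g-y)\Delta\xi\}\Big\|\le\epsilon\Delta^G .
\end{equation}
We show that its volume tends to zero with $\epsilon$, uniformly in $(f,\Delta)$. Suppose instead that a sequence of such sets $\mathcal B_j$ has $\epsilon_j\to0$ and volumes greater than some $\delta_0>0$.

\emph{Step 1: a common cube.} By (i), each $\mathcal B_j$ is described by sign conditions on a bounded number of polynomials in $\theta$ of bounded degree. Let $P_j$ be the product of those that are not identically zero, scaled to unit norm. Along a subsequence, $P_j\to P\ne0$. Choose finitely many closed cubes in $\{P\ne0\}$ that cover $[-1,1]^G$ except for volume less than $\delta_0$. For large $j$, $P_j$ has no zero on these cubes, so each is contained in $\mathcal B_j$ or disjoint from it. Thus one cube $U$ lies in infinitely many $\mathcal B_j$. By monotonicity, for every $\epsilon>0$ some admissible $(f,\Delta)$ satisfies $U\subset\mathcal B(\epsilon,f,\Delta)$.

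\emph{Step 2: leading terms.} By (i) and (ii), choose semialgebraic functions $f(\epsilon)$, $\Delta(\epsilon)$, $u(\theta,\epsilon)$ and $y(\theta,\epsilon)$ satisfying \eqref{eq:bad} for $\theta\in U$. Fix $\theta$ and let $\epsilon\downarrow0$. By (iii), $y(\theta,\epsilon)$ has a limit $y(\theta)$, and each $u_g$ either vanishes eventually or satisfies
\[
\epsilon^{-\alpha_g}u_g(\theta,\epsilon)\to a_g(\theta)\ne0
\]
for a rational $\alpha_g\ge0$. Some $\alpha_g$ is zero because $\|u\|_\infty=1$. There are countably many patterns of exponents and vanishing coordinates, and each occurs on a semialgebraic set. One of these sets has positive volume and hence an interior point. By (i) and (iv), it contains an open cube $U'$ on which $y$ and the $a_g$ are analytic. Relabel so that the nonvanishing coordinates are $1,\ldots,k$ and $\alpha_1=0$.

\emph{Step 3: elimination of the outcome laws.} Take any $\theta^1,\ldots,\theta^k\in U'$ and form the $k\times k$ matrix
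\[
N_\epsilon(\zeta)=\Big[\epsilon^{-\alpha_g}u_g(\theta^i,\epsilon)\,\phi\big(\{\theta^i_g-y(\theta^i,\epsilon)\}\zeta\big)\Big]_{i,g\le k}.
\]
Its coefficients converge as $\epsilon\downarrow0$. By \eqref{eq:bad},
\[
N_\epsilon(\Delta\xi)\,(\epsilon^{\alpha_g}f_g)_{g\le k}=O(\epsilon\Delta^G).
\]
The adjugate of $N_\epsilon(\Delta\xi)$ is bounded because $\Delta\le1$. The series $f_1^{-1}=\sum_{j\le G}(1-f_1)^j$ is bounded as well. Multiplying by both and taking the first coordinate gives
\[
\det N_\epsilon(\Delta\xi)=O(\epsilon\Delta^G).
\]
For $j\le G$, the coefficient of $\zeta^j$ in $\det N_\epsilon(\zeta)$ is therefore $O(\epsilon\Delta^{G-j})=O(\epsilon)$. Writing $s_g(\theta)=\theta_g-y(\theta)$ and passing to the limit, we obtain
\begin{equation}\label{eq:limit}
\det\big[a_g(\theta^i)\phi\{s_g(\theta^i)\zeta\}\big]_{i,g\le k}\equiv0\pmod{\zeta^{G+1}}.
\end{equation}

\emph{Step 4: contradiction.} Vary only $\theta_2,\ldots,\theta_k$ within $U'$. Since $s_g-s_1=\theta_g-\theta_1$, the vector $(s_1,\ldots,s_k)$ traces an analytic hypersurface that is nowhere tangent to $\mathbf 1$. As $k\le G$, \eqref{eq:limit} contradicts Lemma~\ref{lem:det}.
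\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Condition (A3) gives $\|f_g\|\le e^L$, and $\|b\|\le1$ gives $\|B\|\le1$. So $\vartheta$ is interior to $\Theta_G$. Let $\mathcal T$ be the set in Proposition~\ref{prop:key} with $R=2+4\sqrt G/\gamma$. Constants below depend only on the quantities listed in the theorem.

\begin{lemma}\label{lem:stable}
There is $c_0>0$ such that the following holds. If $\tau\in\mathcal T$, $G'\le G$, $\vartheta'\in\Theta_{G'}$ and $\eta:=\|M(\vartheta')-M\|\le c_0\Delta^q$, then $G'=G$ and, after relabeling,
\[
\Delta^{-1}\|\tau'-\tau\|+\|B'-B\|+\|H'-H\|=O(\eta\Delta^{-q}).
\]
\end{lemma}

\begin{proof}
Put $\rho=\eta\Delta^{-q}$ and $A=(B')^+B$. Then $\|A\|\le2/\gamma$ and $H'=AH+O(\eta)$. Let $v$ be row $k$ of $A$, and let $x=\tau'_k$. Row $k$ of the last identity reads
\[
f'_k=\sum_gv_gf_g+O(\eta),\qquad f'_ke^{x\xi}=\sum_gv_gf_ge^{\tau_g\xi}+O(\eta).
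\]
It follows that
\[
\sum_gv_g=1+O(\eta),\qquad \sum_gv_gf_g(e^{\tau_g\xi}-e^{x\xi})=O(\eta).
\]
The linear coefficient gives $\sum_gv_g(\tau_g-x)=O(\eta)$, so $|x|\le R\Delta$ when $c_0$ is small. By \eqref{eq:key},
\[
|v_g(\tau_g-x)|=O(\rho\Delta)\qquad\text{for every }g.
\]
Let $g(k)$ index a true effect nearest to $x$. Every other effect is at distance at least $\kappa\Delta/2$ from $x$, so $v_h=O(\rho)$ for $h\ne g(k)$. Hence $v_{g(k)}=1+O(\rho)$ and $|\tau'_k-\tau_{g(k)}|=O(\rho\Delta)$.

Next apply \eqref{eq:key} with $x=2\Delta$ and an arbitrary $v$. Its left side is $O(\|v\T H\|)$, so
\begin{equation}\label{eq:Hrank}
\|v\T H\|\ge c_1\Delta^q\|v\|\qquad\text{for all }v\in\R^G,
\end{equation}
with a constant $c_1>0$. Also,
\[
(B-B'A)H=\{I-B'(B')^+\}\{M-M(\vartheta')\}=O(\eta).
\]
Thus $B=B'A+O(\rho)$. If an index $g$ were not of the form $g(k)$, column $g$ of $A$, and therefore of $B$, would be $O(\rho)$. For small $c_0$, this contradicts $\sigma_{\min}(B)\ge\gamma$. So $k\mapsto g(k)$ is onto, and it is a bijection because $G'\le G$. After relabeling, $A=I+O(\rho)$, which gives the remaining bounds.
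\end{proof}

Comparing the minimizer in \eqref{eq:estimator} with the truth gives
\[
\|\widehat M-M(\widehat\vartheta)\|+\lambda_n\widehat G\le\varepsilon_n+\lambda_nG.
\]
Since $\varepsilon_n<\lambda_n$, we obtain $\widehat G\le G$ and
\[
\|M(\widehat\vartheta)-M\|\le2\varepsilon_n+\lambda_n(G-\widehat G)\le(G+1)\lambda_n.
\]
With $c=c_0/(\Gmax+1)$, Lemma~\ref{lem:stable} yields $\widehat G=G$. The last display then improves to $2\varepsilon_n$, and the lemma gives the error bound. Finally, $\E\varepsilon_n^2\le\E\|\Phi\|^2/n\le C/n$ by (A3). \qed

\section{Proof of Theorem~\ref{thm:sharp}}

If $n\Delta_n^{2q}\to\infty$, take $\lambda_n=(n^{-1/2}\Delta_n^q)^{1/2}$. Theorem~\ref{thm:upper} gives $\limsup_n\mathcal R_n(\Delta_n,\alpha)\le\delta$ for every $\delta>0$. This proves sufficiency in (a).

\emph{Step 1: a reduction.} A single pair of alternatives is insufficient, because the risk averages over $\tau$. Consider instead a family indexed by $\omega=(\omega_0,\theta)$, where the finite-dimensional vector $\omega_0$ specifies the outcome laws and the law of $(Z,S)$, and $\tau=\Delta\theta$. Suppose that $\omega\mapsto\omega'$ is a local diffeomorphism, not depending on $\Delta$, that changes the set $\{\theta_g\}$. Suppose also that the laws of one observation at $\omega$ and $\omega'$ have $\chi^2$-divergence $O(\Delta^{2l})$ as $\Delta\to0$, locally uniformly in $\omega$.

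Restrict the map to a small ball $W$ with image $W'$. For some $\alpha>0$, the two sets of effects are then more than $2\alpha\Delta$ apart throughout $W$. If $n\Delta_n^{2l}$ is bounded along a subsequence, so is the Kullback--Leibler divergence between the two samples. The Bretagnolle--Huber inequality bounds the sum of the two errors of any test below by $\tfrac12e^{-\mathrm{KL}}$. Hence the failure probability $\psi(\omega)$ of any estimator satisfies $\psi(\omega)+\psi(\omega')\ge c_2>0$ on $W$. Integration and a change of variables give $\int_{W\cup W'}\psi\ge c_3>0$. By Fubini's theorem, some $\omega_0$ in the projection of $W\cup W'$ has $\int\psi(\omega_0,\theta)\,d\theta\ge c_4>0$. The risk therefore does not tend to zero.

It remains to construct such maps, with $l=q$ for (a) and $l=2G-1$ for (b).

\emph{Step 2: a family for (a).} Let $Z$ be uniform, and let $\pi_g(z)=\Pi_{zg}$ for an invertible stochastic matrix $\Pi$ with positive entries. Let $\varrho$ be the logistic density. It satisfies $|\varrho^{(j)}|\le C_j\varrho$ and $\varrho(y-t)\le e^{|t|}\varrho(y)$. For polynomials $w_g$ of degree less than $q$ with $w_g(0)=1$, give $F_g$ the density $w_g(-\Delta\partial_y)\varrho$. For small $\Delta$, this function integrates to one and lies between $\varrho/2$ and $2\varrho$. Condition (A3) holds locally uniformly in $(\Pi,w)$ for small $\gamma$ and large $L$.

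By Taylor's theorem, the density of $Y$ given $(Z,D)=(z,d)$ is
\[
\mathcal M_{zd}(-\Delta\partial_y)\varrho+O(\Delta^q)\varrho,\qquad
\mathcal M_{zd}(\zeta)=\sum_g\Pi_{zg}w_g(\zeta)e^{d\theta_g\zeta}\bmod\zeta^q .
\]
Thus any map that preserves $\mathcal M=(\mathcal M_{zd})$ gives $\chi^2$-divergence $O(\Delta^{2q})$.

For $G=2$, fix $w_1=w_2=1$ and take $\theta$ near $(0,1/2)$. The required map is
\[
\theta'=(\theta_1,\theta_2+1/4),\qquad \Pi'_{z2}=\Pi_{z2}\frac{\theta_2-\theta_1}{\theta'_2-\theta_1}.
\]

\emph{Step 3: an open set of ambiguous parameters for $G\ge3$.} Here $q=G+1$. Start from $\theta_g=2^{-g}$ and $w_g=h_g/\phi(\theta_g\zeta)\bmod\zeta^{G+1}$, where
\[
h_g=1+(g-2)\zeta\quad(g\le3),\qquad h_g=1+\zeta^{g-1}\quad(g\ge4).
\]
Let $N(x)$ be the $G\times G$ matrix whose $g$th column lists the coefficients of $w_g\phi\{(\theta_g-x)\zeta\}$ modulo $\zeta^G$. The kernel of $N(0)$ is spanned by $u=(1,-2,1,0,\ldots,0)\T$, and its range consists of the polynomials with no $\zeta^2$ term. Since $\phi'(y)/\phi(y)=1/2+y/12+\cdots$, the $\zeta^2$ coefficient of $N'(0)u$ is
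\[
-(\theta_1-2\theta_2+\theta_3)/12\ne0 .
\]
Hence $\det N(x)$ has a simple zero at $0$. For all nearby $(w,\theta)$, it has a zero $x$ near $0$ with a kernel vector $\widetilde u$ near $u$. Take $v_g$ proportional to $\widetilde u_g/(\theta_g-x)$ and normalized by $\sum_gv_g=1$. At the starting point, $v=(1,-4,4,0,\ldots,0)$. Then
\[
\sum_gv_gw_ge^{\theta_g\zeta}\equiv e^{x\zeta}\sum_gv_gw_g\pmod{\zeta^{G+1}}.
\]
Let $A$ be the identity matrix with its first row replaced by $v$. The parameter
\[
\Pi'=\Pi A^{-1},\qquad w'=Aw,\qquad\theta'=(x,\theta_2,\ldots,\theta_G)
\]
has the same $\mathcal M$ and a different set of effects. Both gates are valid on a nonempty open set. Indeed, choose $\Pi'$ positive, stochastic and invertible, with a small first column. Then $\Pi=\Pi'A$ is also positive, stochastic and invertible, because $v_1>0$ and $A\mathbf 1=\mathbf 1$. We thus have an open set $W_0$ of parameters, each with such a partner.

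\emph{Step 4: the partners can be paired by a diffeomorphism.} The polynomial map $(\Pi,w,\theta)\mapsto\mathcal M$ acts between affine spaces of the same dimension $2G^2$. Its derivative is injective when all $w_g=1$, the $\theta_g$ are distinct and $\Pi$ is invertible. To see this, write a kernel direction as $(\Pi\Lambda,\dot w,\dot\theta)$ with $\Lambda\mathbf 1=0$. The equations for $d=0$ give $\dot w=0$. Those for $d=1$ give, for every $g$,
\[
\sum_h\Lambda_{gh}e^{\theta_h\zeta}+\dot\theta_g\zeta e^{\theta_g\zeta}\equiv0\pmod{\zeta^{G+1}}.
\]
This is a nonsingular confluent Vandermonde system, so $\Lambda=0$ and $\dot\theta=0$.

The Jacobian determinant is therefore a nonzero polynomial, and $\mathcal M(W_0)$ has an interior point. By Sard's theorem it contains a regular value. The map $\mathcal M$ is a local diffeomorphism both at a preimage in $W_0$ and at its partner. Composing the first with the inverse of the second gives the map required in Step 1. This proves (a).

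\emph{Step 5: part (b).} Take $F_g=N(0,1)$ and $Z=S$, with prevalences $\varpi_g$ near $1/G$. The law of $(D,Y)$ depends only on $(\varpi,\tau)$. At distinct $\theta_g$, the map
\[
(\varpi,\theta)\mapsto\Big(\sum_g\varpi_g\theta_g^j\Big)_{j=1}^{2G-1}
\]
is a local diffeomorphism, again by a confluent Vandermonde determinant. Adding a small fixed constant to the last moment defines a local diffeomorphism of $(\varpi,\theta)$ that preserves the first $2G-2$ moments. It changes the set of atoms, since these moments determine the weights on given atoms.

We finish with the standard moment comparison \citep{wu2020}. Center both mixing laws at their common mean, so that their atoms lie in $[-2\Delta,2\Delta]$. By Jensen's inequality, each treated-arm density is at least $e^{-2\Delta^2}$ times the standard normal density. The Hermite expansion then gives
\[
\chi^2\le e^{2\Delta^2}\sum_{j\ge2G-1}\frac{4(2\Delta)^{2j}}{j!}=O(\Delta^{4G-2}).
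\]
The control arms coincide, so Step 1 applies with $l=2G-1$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

Apply Theorem~\ref{thm:upper} with $\Delta=1$ and $\delta=1/j$, $j\ge2$. Almost every $\tau$ belongs to one of the resulting sets $\mathcal T$. For such $\tau$, we have $\Prb(\widehat G=G)\to1$ and $\widehat\vartheta-\vartheta=O_p(n^{-1/2})$.

The effects are distinct, so near $\vartheta$ no relabeling is needed in Lemma~\ref{lem:stable}. The lemma gives $\|\vartheta'-\vartheta\|=O(\|M(\vartheta')-M\|)$ there, and hence $J$ has full column rank. Since $\vartheta$ is interior to $\Theta_G$, the first-order condition for the squared distance in \eqref{eq:estimator} yields
\[
\widehat\vartheta-\vartheta=J^+\operatorname{vec}(\widehat M-M)+O_p(n^{-1}).
\]
The central limit theorem proves asymptotic normality.

The matrices $B$ and $H\T$ have full column rank, by (A3) and \eqref{eq:Hrank}. Their pseudoinverses are therefore estimated with error $O_p(n^{-1/2})$, and \eqref{eq:unmix} gives
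\[
\|\widehat\beta-\beta\|_{L^2}=O_p(\|\widehat\mu_1-\mu_1\|_{L^2}+n^{-1/2}),\qquad
\|\widehat\pi-\pi\|_{L^2}=O_p(\|\widehat\mu_2-\mu_2\|_{L^2}+n^{-1/2}).
\]
We use the following standard result \citep{huang1998}. Suppose a design density on $[0,1]^k$ is bounded away from zero and infinity, the conditional variance is bounded, and the regression function is H\"older of order $a$. Then least squares on tensor-product splines with equally spaced knots, sufficient degree and dimension of order $n^{k/(2a+k)}$ has $L^2$ error $O_p\{n^{-a/(2a+k)}\}$. Conditions (A1), (A3) and (A4) give these hypotheses for $\mu_1=B\beta$ and $\mu_2=H\T\pi$. \qed

\end{document}
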